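# The operator-norm error of maximum likelihood under a low-rank and diagonal decomposition

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Communality; compound symmetry; factor analysis; Heywood case; lower bound; operator norm; phase transition.

**Abstract.** Consider $n$ Gaussian observations whose $p\times p$ covariance matrix is well conditioned and is the sum of a positive semi-definite matrix of rank $r$ and a positive diagonal matrix. For $r\ge\log p$, Wu, Qin & Zhu (2018) obtained the rate $(rp/n)^{1/2}$ for the maximum likelihood precision matrix estimator in the Frobenius norm. We determine how far this rate improves in the operator norm. If $p/n\to0$, $r\to\infty$ and $r\le0.09p$, a global maximizer of the likelihood with the correct rank has worst-case error of exact order $\min\{1,(rp/n)^{1/2}\}$, although the inverse sample covariance matrix attains $(p/n)^{1/2}$. When $r=o(p)$, the lower bound also holds for their estimator with a scaled Akaike penalty. Our example is a block of $r+1$ negatively equicorrelated variables, which puts one spike of size $t$ into the precision matrix. If in addition $r=o(p)$, $a=(rp/n)^{1/2}\to0$ and $t/a\to b\in(0,\infty)$, the error divided by $a$ converges in probability to $\min(b,1/b)$. The main tool is a deterministic upper bound on fitted communalities.

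## 1. INTRODUCTION

### 1.1 Brief review

For $n$ Gaussian observations of $p$ variables with a well-conditioned covariance matrix, the sample covariance matrix $S$ has error of order $p/n^{1/2}$ in the Frobenius norm. When $p\le n$, its error in the operator norm is of order $(p/n)^{1/2}$. The second norm controls the variances of all linear combinations at once, which is what portfolio selection and principal component analysis require. A structured estimator is meant to reduce the first error, and one hopes that it does not increase the second.

The factor model is among the oldest structures. Its likelihood theory goes back to Lawley (1940), and Jöreskog (1967) emphasized that the maximum is often a Heywood case, in which some error variance is zero. Bai & Li (2012) analysed maximum likelihood in high dimensions with a fixed number of pervasive factors.

Wu, Qin & Zhu (2018) allowed the rank $r_0$ of the low-rank component to grow, and assumed neither identifiability nor incoherence. For bounded eigenvalues and $r_0=o(p)$, they derived the Frobenius rate $\max\{(r_0p/n)^{1/2},(p\log p/n)^{1/2}\}$, both with the correct rank and with a suitable rank penalty. In the operator norm, their only further statement is that the error stays bounded.

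Operator-norm results are available under stronger assumptions. Cai, Ma & Wu (2015) treated spiked covariance matrices, whose diagonal component is the identity. For an unknown diagonal, Zhang, Cai & Wu (2022) and Li & Shkolnik (2024) estimated the factor space by methods other than likelihood, assuming that this space is incoherent.

The closest negative result that we know of is due to Soloff, Guntuboyina & Jordan (2020). They showed that maximum likelihood under nonnegative partial correlations can be much worse than $S$ in the operator norm. Their constraint is convex, and the failure is an inflated top eigenvalue. We are not aware of a comparable result for the factor model.

### 1.2 Summary of this paper

We show that an error as large as $\min\{1,(r_0p/n)^{1/2}\}$, up to a constant, can occur along a single fixed direction. Our asymptotic results concern Gaussian data with bounded eigenvalues, $p/n\to0$ and $r_0\to\infty$. All results concern global maximizers of the likelihood.

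Section 2 defines the estimators and records an upper bound. Section 3 gives a deterministic bound on the fitted communalities.

In Section 4, we construct a covariance matrix with a prominent spike that is missed at every fitted rank up to a fixed fraction of $p$. For $r_0\le0.09p$, this gives the exact worst-case order of the error. Uniform consistency in the operator norm then requires $n\gg r_0p$, whereas $S^{-1}$ needs only $n\gg p$.

In Section 5, we compute the limiting error in this example, with its constant, when $r_0=o(p)$ and $r_0p/n\to0$. The estimator starts to fit the spike only when its size exceeds $(r_0p/n)^{1/2}$. All proofs are in the Appendix.

## 2. THE MODEL AND THE ESTIMATORS

### 2.1 Notations

We write $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms, $\|\cdot\|$ for the Euclidean norm, and $\langle M,M'\rangle=\operatorname{tr}(M^TM')$. For a symmetric matrix $M$, $|M|$ is its determinant, $\lambda_i(M)$ its $i$th largest eigenvalue and $\operatorname{diag}(M)$ its diagonal part. Submatrices are indexed by sets, as in $M_{AN}$, and $\preceq$ is the positive semi-definite order. Constants $c,C>0$ may change from line to line. Finally,
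$$\sigma=(p/n)^{1/2},\qquad a_r=r^{1/2}\sigma,\qquad \phi(x)=x-1-\log x .$$

### 2.2 Problem set-up

Let $x_1,\dots,x_n$ be independent $N(0,\Sigma_0)$ vectors, $S=n^{-1}\sum_ix_ix_i^T$ and $\Theta_0=\Sigma_0^{-1}$. Let $\mathbf F^r$ be the set of positive definite matrices $D-K$, where $D$ is diagonal and $K\succeq0$ has rank at most $r$. The true rank $r_0$ is the least $r$ with $\Theta_0\in\mathbf F^r$, and we put $a=a_{r_0}$.

Wu, Qin & Zhu (2018) minimize
$$f(\Theta)=\operatorname{tr}(\Theta S)-\log|\Theta|$$
over $\mathbf F^r$. Because of Heywood cases, the infimum need not be attained. We therefore use the closure of $\mathbf F^r$ among positive definite matrices,
$$\bar{\mathbf F}^r=\{(\Psi+L)^{-1}:\ \Psi=\operatorname{diag}(\psi_1,\dots,\psi_p)\succeq0,\ L\succeq0,\ \operatorname{rank}(L)\le r,\ \Psi+L\succ0\}.$$
The set $\mathbf F^r$ corresponds to $\Psi\succ0$, with $D=\Psi^{-1}$.

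When $S\succ0$, the minimum $f_r$ of $f$ over $\bar{\mathbf F}^r$ is attained, and $\hat\Theta_r$ denotes any minimizer. Every minimizer over $\mathbf F^r$ is one of these. Our statements hold for all minimizers and all of their decompositions.

**Condition 1.** There are constants $c_1,c_2>0$ with $c_1I\preceq\Sigma_0\preceq c_2I$.

**Condition 2.** As $n\to\infty$, we have $r_0\to\infty$ and $p/n\to0$.

### 2.3 An upper bound

**Proposition 1.** *Under Conditions 1 and 2, there is a constant $C=C(c_1,c_2)$ such that, with probability tending to one uniformly in $\Theta_0$, all $r\ge r_0$ satisfy*
$$\|\hat\Theta_r\|_{op}\le C,\qquad \|\hat\Theta_r-\Theta_0\|_F\le Ca_r,\qquad f(\Theta_0)-f_r\le Ca_r^2 .$$

Apart from the routine removal of a logarithmic term, this is the content of Lemma 1 and Theorem 1 of Wu, Qin & Zhu (2018), and we do not claim it as new. We include a proof that covers Heywood cases and does not rely on their Lemma 1.

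The proposition bounds the operator-norm error by $C\min(1,a_r)$. This uses the crude inequality $\|\cdot\|_{op}\le\|\cdot\|_F$, so one might expect to save a factor $r^{1/2}$. We shall see that this is impossible.

## 3. A BOUND ON THE FITTED COMMUNALITIES

Let $R$ be the sample correlation matrix. For $\hat\Theta_r=(\Psi+L)^{-1}$, define
$$h_j=L_{jj}/S_{jj},\qquad m_j=S_{jj}(S^{-1})_{jj}-1 .$$
Thus $h_j$ is the fitted communality of variable $j$, and $m_j/(1+m_j)$ is its squared multiple correlation with the other variables. In an exact factor decomposition, the squared multiple correlation is a classical lower bound for the communality (Guttman, 1956). For the maximum likelihood fit there is a bound in the opposite direction.

**Theorem 1.** *Let $S$ be any positive definite matrix and $1\le r\le p$. If $\lambda_r(R)\ge1$ and $\phi\{\lambda_r(R)\}>m_j$, then $\psi_j>0$ and*
$$h_j\le m_j+\frac{m_j}{\big(2[\phi\{\lambda_r(R)\}-m_j]\big)^{1/2}} .$$

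The proof compares two estimates of $f_{r-1}-f_r$. The $r$th factor always lowers $f$ by at least $\phi\{\lambda_r(R)\}$. On the other hand, if $h_j$ is large, then making variable $j$ independent of the others frees one factor and raises $f$ by little more than $m_j$.

For pure noise with $r=o(p)$ and $p=o(n)$, these two amounts are about $2\sigma^2$ and $\sigma^2$. A factor attached to one variable therefore earns half as much as a factor fitted to a leading noise direction. The next section exploits this difference.

## 4. LOWER BOUNDS IN THE OPERATOR NORM

### 4.1 A concrete example

Compound symmetry with a positive correlation needs one factor, and it is one of the motivating cases of Wu, Qin & Zhu (2018). We reverse the sign of the correlation.

**Example 1.** Let $2\le k\le p$ and $G=\{1,\dots,k\}$. Let $v$ have entries $k^{-1/2}$ on $G$ and zero elsewhere. For $t>0$ and $\bar t=t/(1+t)$, set
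$$\Theta_0=I+tvv^T,\qquad \Sigma_0=I-\bar t\,vv^T .$$

If $P_G$ is the coordinate projection onto $G$, then
$$\Sigma_0=(I-\bar tP_G)+\bar t(P_G-vv^T).$$
The second term has $k-1$ nonzero eigenvalues, all equal to $\bar t$. No smaller rank is possible. Indeed, for any low-rank component $L$, the $G\times G$ block of $L+\bar tvv^T$ is diagonal with positive entries, and so has rank $k$. Hence $r_0=k-1$, an instance of a classical fact (Bekker & de Leeuw, 1987). Condition 1 holds whenever $t$ is bounded.

### 4.2 Estimation with fixed rank

For $0<\rho<1/2$, let $\xi_\rho\in(0,2)$ be the upper $\rho$-quantile of the semicircle law:
$$\frac1{2\pi}\int_{\xi_\rho}^2(4-x^2)^{1/2}dx=\rho .$$

**Theorem 2.** *In Example 1, suppose that Condition 2 holds, $t$ is bounded, and*
$$\beta=\limsup\frac{t^2}{(1+t)a^2}<1 .$$
*Fix $\rho\in(0,1/2)$ with $\xi_\rho^2>2(1+\beta)$; every sufficiently small $\rho$ qualifies. Then there is a constant $C$ such that, with probability tending to one,*
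$$\max_{0\le r\le\rho p}\|\hat\Theta_r-I\|_{op}\le C\sigma .$$
*In particular, $\|\hat\Theta_r-\Theta_0\|_{op}=t+O_p(\sigma)$ uniformly in $r\le\rho p$.*

The estimator stays close to the identity even when $t/\sigma\to\infty$. Let $\mathbf C_r$ be the set of precision matrices with true rank $r$ and eigenvalues in $[1/2,2]$.

**Corollary 1.** *Suppose that $r\to\infty$, $r\le0.09p$ and $p/n\to0$. There are absolute constants $c,C>0$ such that*
$$\sup_{\Theta_0\in\mathbf C_r}P\{\|\hat\Theta_r-\Theta_0\|_{op}>c\min(1,a_r)\}\to1,$$
$$\sup_{\Theta_0\in\mathbf C_r}P\{\|\hat\Theta_r-\Theta_0\|_{op}>C\min(1,a_r)\}\to0 .$$
*Hence $\hat\Theta_r$ is consistent in the operator norm, uniformly over $\mathbf C_r$, if and only if $rp/n\to0$.*

### 4.3 Estimation with rank penalty

Theorem 2 holds for all $r\le\rho p$ simultaneously. It therefore covers any rule for choosing a rank in this range, including cross-validation and an oracle that knows $\Theta_0$.

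The rule of Wu, Qin & Zhu (2018, Section 4.3) searches over all ranks. It takes $\hat r$ to minimize
$$f_r+\delta_{n,p}\{2p(r+1)-r(r-1)\}/n,\qquad 0\le r\le p,\tag{1}$$
where $\delta_{n,p}\to\infty$.

**Corollary 2.** *Under the assumptions of Theorem 2, if $r_0=o(p)$ and $\delta_{n,p}\to\infty$, then $\|\hat\Theta_{\hat r}-\Theta_0\|_{op}=t+O_p(\sigma)$.*

Here $\|\Theta_0-I\|_F=t=O(a)$, so their restriction against excessive penalties is vacuous and their Theorem 3 applies. When $r_0\ge\log p$ and $a\to0$, the choice $t=a/2$ shows that their Frobenius rate is attained in the operator norm.

### 4.4 Discussion

For instance, take $r_0\sim p^{3/4}$, $n\sim p^{3/2}$ and $t=1$. Then $S^{-1}$ has operator-norm error $O_p(p^{-1/4})$, while the error of the correctly specified maximum likelihood estimator tends to one. The fitted variance of the equally weighted portfolio on $G$ is asymptotically twice its true variance. The sample variance of that portfolio has relative error $O_p(n^{-1/2})$.

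**Remark 1.** *The loss is caused by the estimator, and a constraint removes it. Under Conditions 1 and 2, minimize $f$ over those $\Theta\in\bar{\mathbf F}^{r_0}$ with*
$$(1-3\sigma)S^{-1}\preceq\Theta\preceq(1+3\sigma)S^{-1}.$$
*With probability tending to one, $\Theta_0$ is feasible, and then the operator-norm error is at most $6\sigma\|S^{-1}\|_{op}$. The Frobenius error remains $O_p(a)$, by Step 2 of the proof of Proposition 1.*

## 5. THE PHASE TRANSITION

### 5.1 The limiting error

When $a\to0$, Theorem 2 covers spikes below $a$. This threshold is exact, and the error beyond it has a simple form.

**Theorem 3.** *In Example 1, suppose that $r_0\to\infty$, $r_0=o(p)$, $a\to0$ and $t/a\to b\in(0,\infty)$. Let $r\ge r_0$ with $r=O(r_0)$. Then, in probability,*
$$\frac{\|\hat\Theta_r-\Theta_0\|_{op}}{a}\to\min(b,\,1/b).$$
*Moreover, writing $\hat\Theta_r=(\Psi+L)^{-1}$, the proportion of indices $j\in G$ with $L_{jj}>2k^{1/4}\sigma$ converges in probability to $\alpha^*=\max(0,1-b^{-2})$.*

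### 5.2 Discussion

Suppose that the fit attaches one factor to each of $\alpha k$ variables in $G$ and spends its other factors on noise. By the comparison in Section 3, it gives up about $\alpha k\sigma^2\approx\alpha a^2$. The part of the spike on the remaining variables has size $t(1-\alpha)$, and leaving it unfitted costs $t^2(1-\alpha)^2/2$. The total is about $a^2\pi(\alpha)$, where
$$\pi(\alpha)=\alpha+b^2(1-\alpha)^2/2 .\tag{2}$$
The unique minimizer of $\pi$ on $[0,1]$ is $\alpha^*$, and $b(1-\alpha^*)=\min(b,1/b)$. The main work in the proof is to show that no other use of the factors does better to this order.

A spike normally becomes visible in the sample spectrum at size $\sigma$ (Baik & Silverstein, 2006). The threshold here is larger by the factor $r_0^{1/2}$.

## 6. CONCLUSION

For $p/n\to0$, $r\to\infty$ and $r\le0.09p$, the worst-case operator-norm error of maximum likelihood over well-conditioned Gaussian $r$-factor models has order $\min\{1,(rp/n)^{1/2}\}$. Any sharper guarantee must either modify the estimator, as in Remark 1, or exclude Example 1 by a further assumption such as incoherence. It is not enough to assume that the nonzero eigenvalues of the low-rank component are bounded away from zero, since they all equal $1/2$ in the instance of Section 4.4.

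We have not treated $p$ comparable to $n$, or local minimizers of $f$ returned by particular algorithms. We also leave open whether the formula of Theorem 3 persists for $b\ge1$ when $r/r_0\to\infty$.

## APPENDIX

We abbreviate "with probability tending to one" to "whp". Write
$$S=\Sigma_0^{1/2}(I+E)\Sigma_0^{1/2},\qquad E=Z^TZ/n-I,$$
where $Z$ is an $n\times p$ standard Gaussian matrix. We use three standard facts, with $p\to\infty$ and $p/n\to0$.

**(F1)** For $q\le n$, the singular values of an $n\times q$ standard Gaussian matrix lie within $q^{1/2}+s$ of $n^{1/2}$ with probability at least $1-2e^{-s^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Hence $\|E\|_{op}\le\{2+o_p(1)\}\sigma$. By a union bound, for $1\le M\le p$, whp
$$\max_{|A|\le M}\|E_{AA}\|_{op}\le C\{M\log(ep/M)/n\}^{1/2}.\tag{3}$$

**(F2)** The spectral distribution of $E/\sigma$ converges to the semicircle law on $[-2,2]$ (Bai & Yin, 1988).

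**(F3)** If two bounded Gaussian processes have the same mean function, and every increment of the first has variance at most that of the second, then the expected supremum of the first is at most that of the second. This is the Sudakov–Fernique inequality (Adler & Taylor, 2007, Theorem 2.2.3).

Rescaling the variables preserves $\bar{\mathbf F}^r$, changes $f$ by a constant, and leaves $R$, $h_j$ and $m_j$ unchanged. The *standardized scale* is the one in which $S=R$. Lemmas 1–5 are proved at the end and do not depend on the results proved before them.

### Proof of Proposition 1

By (F1), whp $\|S-\Sigma_0\|_{op}\le3c_2\sigma$. The mean of $\|\operatorname{diag}(S-\Sigma_0)\|_F^2$ is at most $2c_2^2\sigma^2$, so by Markov's inequality whp $\|\operatorname{diag}(S-\Sigma_0)\|_F\le a$. Both statements are uniform in $\Theta_0$, and we work on these events.

*Step 1.* In the standardized scale, the eigenvalues of $S$ lie in $[1/\kappa,\kappa]$ for large $n$, where $\kappa=4c_2/c_1$. We claim that $f_r-f_{r+1}\le2\kappa^2$.

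Let $\hat\Theta_{r+1}=(\Psi+L)^{-1}$. Its diagonal entries are at most $\kappa$ by Lemma 1. If some $\psi_j\le1/(2\kappa)$, then Lemma 3 applies with $m\le\kappa-1$ and $\mu\le1/\kappa$. It gives $f_r-f_{r+1}\le2m+1/2\le2\kappa$.

Otherwise $\hat\Theta_{r+1}=D-K$ with $K\preceq D\preceq2\kappa I$. Delete the leading term in the spectral decomposition of $K$. The result lies in $\mathbf F^r$, its determinant is no smaller, and the trace term has increased by at most $2\kappa^2$. This proves the claim.

By Lemma 2, $w=\lambda_1(S^{1/2}\hat\Theta_rS^{1/2})$ satisfies $w\le1$ or $\phi(w)\le2\kappa^2$. Thus $\hat\Theta_r\preceq CS^{-1}$. This inequality does not depend on the scale, and it gives the first assertion.

*Step 2.* Return to the original scale and put $\Delta=\hat\Theta_r-\Theta_0$. Since $-\log|\cdot|$ is strongly convex on $\{0\prec\Theta\preceq CI\}$,
$$0\ge f_r-f(\Theta_0)\ge c\|\Delta\|_F^2+\langle\Delta,S-\Sigma_0\rangle .\tag{4}$$

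We use Lemma 2 of Wu, Qin & Zhu (2018). It states that if $M$ is a diagonal matrix plus a symmetric matrix of rank at most $q$, then $M=M_1+M_2$ with $\operatorname{rank}(M_1)\le3q$, $M_2$ diagonal and $\|M_1\|_F^2+\|M_2\|_F^2\le8\|M\|_F^2$. With $q=2r$, it gives
$$|\langle\Delta,S-\Sigma_0\rangle|\le8^{1/2}\|\Delta\|_F\{(6r)^{1/2}\,3c_2\sigma+a\}\le Ca_r\|\Delta\|_F$$
for $\Delta\in\mathbf F^r-\Theta_0$, and by continuity for $\Delta\in\bar{\mathbf F}^r-\Theta_0$. Substitution in (4) proves the other two assertions. ∎

### Proof of Theorem 1

Work in the standardized scale, so that $\psi_j=1-h_j$ by Lemma 1. Put $\gamma=\phi\{\lambda_r(R)\}-m_j>0$, and let $m\le m_j$ and $\mu$ be as in Lemma 3. Whenever $\psi_j(1+m)<1$, Lemmas 2 and 3 and the inequality $\phi(1+x)\le x^2/2$ for $x\ge0$ give
$$\gamma\le m_j^2(\mu+\mu^2/2)\le m_j^2(1+\mu)^2/2 .\tag{5}$$
If $\psi_j=0$, then $\mu=0$, which contradicts the first inequality. Hence $\psi_j>0$.

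The bound on $h_j$ is trivial if $h_j\le m_j$. Otherwise
$$1-\psi_j(1+m)=h_j-\psi_jm\ge h_j-m_j>0,$$
so (5) applies, and
$$1+\mu=\frac{1-\psi_jm}{h_j-\psi_jm}\le\frac1{h_j-m_j}.$$
Therefore $2\gamma(h_j-m_j)^2\le m_j^2$. ∎

### Proof of Theorem 2

The assumptions imply $t=O(a)$, so Lemma 4 applies. Since $a^2/k\le\sigma^2$, it gives
$$\max_jm_j\le\{1+\beta+o_p(1)\}\sigma^2,\qquad \min_{1\le r\le\rho p}\phi\{\lambda_r(R)\}\ge\{\xi_\rho^2/2-o_p(1)\}\sigma^2,$$
and whp $\lambda_r(R)\ge1$ throughout this range. As $\xi_\rho^2/2>1+\beta$, Theorem 1 shows that whp $h_j\le C\sigma$ for all $j$ and all $1\le r\le\rho p$. For $r=0$ we have $h_j=0$.

In the standardized scale, write $\Sigma=\hat\Theta_r^{-1}=\Psi+L$. We have shown that
$$(1-C\sigma)I\preceq\Psi\preceq I .$$
Let $\omega=\max_{x\ne0}x^T\Sigma x/x^T\Psi x$, attained at a vector $x$ with $\Sigma x=\omega\Psi x$. If $\omega>1$, then $Lx=(1-1/\omega)\Sigma x$. Multiplying by $S\hat\Theta_r$ and using Lemma 1(i) gives $Sx=\Sigma x$. Hence, by Lemma 4,
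$$\omega=\frac{x^TSx}{x^T\Psi x}\le\frac{1+3\sigma}{1-C\sigma}.$$
Since $\Psi\preceq\Sigma\preceq\omega\Psi$, we obtain $\|\hat\Theta_r-I\|_{op}\le C\sigma$. Because $\max_j|S_{jj}-1|=o_p(\sigma)$ in the original scale, the bound holds there too. ∎

### Proof of Corollaries 1 and 2

The upper bound in Corollary 1 follows from Proposition 1. For the lower bound, the semicircle law gives mass $1/4-1/(2\pi)>0.09$ to $[2^{1/2},2]$. We may therefore choose $c_0\in(0,1)$ with $2(1+c_0^2)<\xi_{0.09}^2$.

Take Example 1 with $k=r+1$ and $t=c_0\min(1,a_r)$. Then $\Theta_0\in\mathbf C_r$, $\beta\le c_0^2$ and $\sigma=o(t)$. Theorem 2 with $\rho=0.09$ gives the lower bound with $c=c_0/2$.

For Corollary 2, consider $2r_0\le r\le p$. By Proposition 1, whp $f_{r_0}-f_r\le f(\Theta_0)-f_r\le Cr\sigma^2$ for all such $r$. For large $n$, the penalty in (1) at $r$ exceeds that at $r_0$ by
$$\delta_{n,p}(r-r_0)(2p-r-r_0+1)/n\ge\delta_{n,p}\,r\sigma^2/4 .$$
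Thus whp $\hat r<2r_0\le\rho p$, and Theorem 2 applies. ∎

### Proof of Theorem 3

All $O(\cdot)$ and $o(\cdot)$ bounds below hold whp, uniformly over minimizers. Note that $\sigma=o(a)$, $k\sigma^2\sim a^2$ and $r\sigma^2=O(a^2)$. Since $r=o(p)$, Lemma 4 with arbitrarily small $\rho$ gives
$$\lambda_r(R)\ge1,\qquad\phi\{\lambda_r(R)\}\ge\{2-o(1)\}\sigma^2 .\tag{6}$$

*Step 1: a quadratic expansion.* Put $Q(\Theta)=f(\Theta)-f(I)+t^2/2$. If $\|H\|_F=O(a)$, then
$$f(I+H)-f(I)=\langle S-I,H\rangle+\tfrac12\|H\|_F^2+O(a^3).$$
Also $\Sigma_0^{1/2}=I-O(t)vv^T$, so $\|S-I-E+tvv^T\|_F=O(t^2+t\sigma)=o(a)$. Hence
$$Q(I+H)=\langle E,H\rangle+\tfrac12\|H-tvv^T\|_F^2+o(a^2).\tag{7}$$

By Proposition 1, this applies to $H=\hat\Theta_r-I$. Let $L^\circ=L-\operatorname{diag}(L)$. Lemma 1 gives $\hat\Theta_r^{-1}=L^\circ+\operatorname{diag}(S)$, and therefore
$$H=-L^\circ-\operatorname{diag}(S-I)+H^2(I+H)^{-1}.$$
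The last term is positive semi-definite with trace $O(a^2)$. The mean squares of $\|\operatorname{diag}(S-I)\|_F$ and $\|\operatorname{diag}(E)\|_F$ are $O(\sigma^2)$, so both norms are $o(a)$. Writing $B=L^\circ+tvv^T$, we conclude that $\|L^\circ\|_F=O(a)$ and
$$\|\hat\Theta_r-\Theta_0+B\|_F=o(a),\qquad Q(\hat\Theta_r)=-\langle E,L^\circ\rangle+\tfrac12\|B\|_F^2+o(a^2).\tag{8}$$

*Step 2: a competitor.* Let $j^*=\lfloor\alpha^*k\rfloor\le r$ and $J^*=\{1,\dots,j^*\}$. Define a symmetric matrix $H^*$ that vanishes outside the rows and columns in $J^*$. For $i\in J^*$, let $H^*_{ij}=t/k$ if $j\in G$, and $H^*_{ij}=-E_{ij}$ if $j\notin G$.

Each row of $E_{J^*G^c}$ has squared norm distributed as $\chi^2_n\chi^2_{p-k}/n^2$, with independent factors. Chi-squared tail bounds and a union bound give
$$\|E_{J^*G^c}\|_F^2=\alpha^*a^2+o(a^2).$$
In particular, $\|H^*\|_F=O(a)$.

Let $\Sigma^*=(I+H^*)^{-1}$. The Schur complement of $\Sigma^*_{J^*J^*}$ in $\Sigma^*$ is an identity matrix. Thus $\Sigma^*$ is the sum of a positive semi-definite matrix of rank $j^*$ and a nonnegative diagonal matrix, so $I+H^*\in\bar{\mathbf F}^{j^*}$.

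The block $H^*_{GG}$ has rank at most two, so $\langle E_{GG},H^*_{GG}\rangle=O(t\sigma)=o(a^2)$. By (7),
$$Q(I+H^*)=\tfrac12t^2(1-\alpha^*)^2-\alpha^*a^2+o(a^2).$$
Lemma 2 and (6) give $f_r\le f_{j^*}-(r-j^*)\{2-o(1)\}\sigma^2$. With $\pi(\cdot)$ as in (2), it follows that
$$Q(\hat\Theta_r)\le-2r\sigma^2+a^2\pi(\alpha^*)+o(a^2).\tag{9}$$

*Step 3: separating the variables of high leverage.* This step adapts the counting idea in Lemma 3 of Wu, Qin & Zhu (2018). Let $\eta=(k/p)^{1/3}\to0$, let $\Pi$ be the orthogonal projection onto the range of $L$, and set
$$A=G\cup\{j:\Pi_{jj}>\eta\},\qquad N=A^c .$$
As $\operatorname{tr}\Pi\le r$, we have $|A|\le M=k+\lceil r/\eta\rceil$, and $M$ is of order $p\eta^2$. Since $a^2\sim p^2\eta^3/n$, (3) gives
$$\|E_{AA}\|_F^2\le CM^2\log(ep/M)/n=O\{a^2\eta\log(1/\eta)\}=o(a^2).$$
For $j\in N$, we have $L_{jj}^2=\{(\Pi e_j)^TLe_j\}^2\le\eta\|Le_j\|^2$. Consequently
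$$\sum_{j\in N}L_{jj}^2\le\frac{\eta}{1-\eta}\|L^\circ\|_F^2=o(a^2).$$
Because $v$ is supported on $A$, (8) now becomes
$$Q(\hat\Theta_r)=\tfrac12\|B_{AA}\|_F^2-T+o(a^2),\tag{10}$$
where
$$T=\langle E_{NN},L_{NN}\rangle+2\langle E_{AN},L_{AN}\rangle-\tfrac12\|L_{NN}\|_F^2-\|L_{AN}\|_F^2 .$$

*Step 4: the gain from each factor.* Write $L=\Lambda\Lambda^T$, where $\Lambda$ is $p\times r$ with row blocks $\Lambda_A$ and $\Lambda_N$. Multiplying $\Lambda$ on the right by an orthogonal matrix, we may assume that
$$W=2\Lambda_A^T\Lambda_A+\Lambda_N^T\Lambda_N$$
is diagonal. Let $y_i$ and $z_i$ be the $i$th columns of $\Lambda_A$ and $\Lambda_N$. Put $\ell_i=\|y_i\|^2+\|z_i\|^2$ and $u_i=\ell_i^{1/2}\|z_i\|$. Then $W_{ii}=2\ell_i-\|z_i\|^2$, and
$$\tfrac12\|L_{NN}\|_F^2+\|L_{AN}\|_F^2=\tfrac12\operatorname{tr}(\Lambda_N^T\Lambda_NW)=\sum_i\big(u_i^2-\tfrac12\|z_i\|^4\big).$$
By Lemma 5, for some $\sigma'=\{1+o(1)\}\sigma$,
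$$T\le\sum_{i=1}^rT_i,\qquad T_i=2\sigma'u_i-u_i^2+\tfrac12\|z_i\|^4 .$$
Since $\|z_i\|^4\le u_i^2$, we always have $T_i\le2\sigma'u_i-u_i^2/2\le2\sigma'^2$. Moreover, $T_i\le0$ unless $u_i\le4\sigma'$.

Let $\zeta=k^{1/4}\sigma$, so that $\sigma=o(\zeta)$ and $\zeta=o(a)$. If $\ell_i\ge\zeta/2$ and $u_i\le4\sigma'$, then $\|z_i\|^4=u_i^4/\ell_i^2=o(\sigma^2)$. Therefore
$$T_i\le\{1+o(1)\}\sigma^2\quad\text{whenever }\ell_i\ge\zeta/2 .$$

To count such indices, let $J=\{j\in G:L_{jj}>2\zeta\}$ and $\alpha=|J|/k$. We have $L_{JJ}\succeq2\zeta I+L^\circ_{JJ}$, and at most $\|L^\circ\|_F^2/\zeta^2=O(k^{1/2})$ eigenvalues of $L^\circ_{JJ}$ are below $-\zeta$. By interlacing, at least $|J|-o(k)$ eigenvalues of $L$ are $\zeta$ or larger. The same is true of the diagonal matrix $W\succeq\Lambda^T\Lambda$, and $\ell_i\ge W_{ii}/2$. Thus
$$T\le2r\sigma^2-\alpha a^2+o(a^2).$$
Combining this with (9) and (10) yields
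$$\alpha+\frac{\|B_{AA}\|_F^2}{2a^2}\le\pi(\alpha^*)+o(1).\tag{11}$$

*Step 5: the unfitted part of the spike.* If $\alpha<1$, let $w$ be the unit vector with equal positive entries on $G\setminus J$ and zeros elsewhere. Since $L\succeq0$,
$$w^TBw=w^TLw-\sum_jL_{jj}w_j^2+t(1-\alpha)\ge t(1-\alpha)-2\zeta .$$
So, trivially also for $\alpha=1$,
$$\|B_{AA}\|_F\ge\|B_{AA}\|_{op}\ge ab(1-\alpha)-o(a).\tag{12}$$
Now (11) implies $\pi(\alpha)\le\pi(\alpha^*)+o(1)$, and hence $\alpha\to\alpha^*$. This is the second assertion. Using (11) again gives $\|B_{AA}\|_F\le ab(1-\alpha^*)+o(a)$. Together with (12), this shows that
$$\|B_{AA}\|_{op}/a\to b(1-\alpha^*)=\min(b,1/b).\tag{13}$$

*Step 6: the other blocks.* For $j\notin G$, Lemma 4 gives $m_j\le\{1+o(1)\}\sigma^2$. By (6), Theorem 1 and Lemma 4(i), both $L_{jj}$ and $|1-\psi_j|$ are $O(\sigma)$, uniformly in $j\notin G$.

Write $\Theta=\hat\Theta_r$. Lemma 1(i) gives $L\Theta S=L=L\Theta(\Psi+L)$, that is, $L\Theta L=L\Theta(S-\Psi)$. For a unit vector $z$ supported on $N\subseteq G^c$, the Cauchy–Schwarz inequality then gives
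$$\|\Theta^{1/2}Lz\|\le\|\Theta^{1/2}(S-\Psi)z\|.$$
Since $\Sigma_0z=z$, the vector $(S-\Psi)z=(S-\Sigma_0)z+(I-\Psi)z$ has norm $O(\sigma)$. Also $\|\Theta-I\|_{op}=o(1)$. Hence $\|Lz\|=O(\sigma)$ and $\|Bz\|=O(\sigma)$, uniformly in $z$.

It follows that $\|B\|_{op}=\|B_{AA}\|_{op}+O(\sigma)$. The first assertion follows from (8) and (13). ∎

### Lemmas and proof of lemmas

Lemma 1 collects the classical likelihood equations in a form valid for singular $\Psi$; see also Fukasaku et al. (2024). Lemma 2 combines the usual eigenvalue update with the dimension count of Guttman (1954). Lemma 3 is the new step behind Theorem 1. Lemmas 4 and 5 are probabilistic.

**Lemma 1.** *Let $S\succ0$, and let $\Theta=\Sigma^{-1}$, with $\Sigma=\Psi+L$, minimize $f$ over $\bar{\mathbf F}^r$. Then, for every $j$:*

*(i) $S\Theta L=L$;*

*(ii) $\Sigma_{jj}=S_{jj}$ and $(S\Theta)_{jj}=1$;*

*(iii) $(\Theta S\Theta)_{jj}\le\Theta_{jj}\le(S^{-1})_{jj}$.*

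*Proof.* The gradient of $\Sigma\mapsto f(\Sigma^{-1})$ is $\Gamma=\Theta-\Theta S\Theta$. Writing $L=\Lambda\Lambda^T$ and varying $\Lambda$ gives $\Gamma L=0$, which is (i). Varying $\psi_j\ge0$ gives $\Gamma_{jj}\ge0$ and $\psi_j\Gamma_{jj}=0$. Hence the matrices
$$I-S\Theta=\Sigma\Gamma=\Psi\Gamma,\qquad \Sigma-S=\Sigma\Gamma\Sigma=\Psi\Gamma\Psi$$
have zero diagonals, which is (ii).

The first inequality in (iii) is $\Gamma_{jj}\ge0$. The second follows from the first and the Cauchy–Schwarz inequality $\Theta_{jj}^2\le(S^{-1})_{jj}(\Theta S\Theta)_{jj}$. ∎

**Lemma 2.** *Let $S\succ0$ and $r\ge1$. If $\Theta\in\bar{\mathbf F}^{r-1}$ and $w=\lambda_1(S^{1/2}\Theta S^{1/2})\ge1$, then $f_r\le f(\Theta)-\phi(w)$. If $r\le p$ and $\lambda_r(R)\ge1$, then $f_{r-1}-f_r\ge\phi\{\lambda_r(R)\}$.*

*Proof.* Let $u$ be a unit eigenvector of $\Theta^{1/2}S\Theta^{1/2}$ with eigenvalue $w$. Add $(w-1)\Theta^{-1/2}uu^T\Theta^{-1/2}$ to $\Theta^{-1}$. The inverse of the sum lies in $\bar{\mathbf F}^r$, and $f$ changes by $1-w+\log w=-\phi(w)$.

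For the second claim, standardize and take $\Theta=\hat\Theta_{r-1}=(\Psi+L)^{-1}$. By Lemma 1, $\Psi\preceq I$. The span of the $r$ leading eigenvectors of $R$ contains a unit vector $x$ with $Lx=0$. Hence $w\ge x^TRx/x^T\Psi x\ge\lambda_r(R)$, and $\phi$ is increasing on $[1,\infty)$. ∎

**Lemma 3.** *Let $S\succ0$ have unit diagonal, let $r\ge1$, and let $\Theta=(\Psi+L)^{-1}$ minimize $f$ over $\bar{\mathbf F}^r$. Then $m=\Theta_{jj}-1$ lies in $[0,m_j]$. If $\psi_j(1+m)<1$ and $\mu=\psi_j/\{1-\psi_j(1+m)\}$, then*
$$f_{r-1}-f_r\le m+\mu m^2+\phi(1+\mu m).$$

*Proof.* Take $j=1$ and write
$$S=\begin{pmatrix}1&s^T\\ s&S_2\end{pmatrix},\qquad \Theta=\begin{pmatrix}1+m&\theta^T\\ \theta&\Theta_2\end{pmatrix}.$$
By Lemma 1(ii), $(\Theta^{-1})_{11}=1$. Hence $|\Theta|=|\Theta_2|$ and $m=\theta^T\Theta_2^{-1}\theta\ge0$. Lemma 1(iii) gives $m\le m_1$. Define
$$\Theta'=\begin{pmatrix}1&0\\0&\Theta_2+\mu\theta\theta^T\end{pmatrix}.$$

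We claim that $\Theta'\in\bar{\mathbf F}^{r-1}$. Suppose first that $\Psi\succ0$. Then $\Theta=\Psi^{-1}-K$, where $K\succeq0$ has rank at most $r$ and first column $(1/\mu,-\theta^T)^T$. So $\Theta_2+\mu\theta\theta^T$ is a diagonal matrix minus the Schur complement of $K_{11}$ in $K$. That complement is positive semi-definite with rank at most $r-1$, as required. For singular $\Psi$, apply this algebraic construction to $(\Psi+\epsilon I+L)^{-1}$ and let $\epsilon\downarrow0$.

Next, $(S\Theta)_{11}=1$ gives $s^T\theta=-m$. The inequality $(\Theta S\Theta)_{11}\le1+m$ then reads
$$(1+m)^2-2m(1+m)+\theta^TS_2\theta\le1+m,$$
that is, $\theta^TS_2\theta\le m(1+m)$. Finally, $|\Theta'|=|\Theta|(1+\mu m)$. Therefore
$$\begin{aligned}f(\Theta')-f(\Theta)&=-m-2s^T\theta+\mu\,\theta^TS_2\theta-\log(1+\mu m)\\&\le m+\mu m^2+\phi(1+\mu m).\end{aligned}$$
Since $f_{r-1}\le f(\Theta')$, the lemma follows. ∎

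**Lemma 4.** *In Example 1, suppose that Condition 2 holds, $t$ is bounded and $t=O(a)$. Then:*

*(i) $\max_j|S_{jj}-1|=o_p(\sigma)$;*

*(ii) whp $\lambda_1(R)\le1+3\sigma$, and $\lambda_{\lfloor\rho p\rfloor}(R)\ge1+\{\xi_\rho-o_p(1)\}\sigma$ for each fixed $\rho\in(0,1/2)$;*

*(iii) $m_j=\{1+o_p(1)\}(\sigma^2+m_j^0)$ uniformly in $j$, where $m_j^0=0$ for $j\notin G$ and $0\le m_j^0\le t^2/\{(1+t)k\}$ for $j\in G$.*

*Proof.* We have $|(\Sigma_0)_{jj}-1|\le t/k=O(\sigma k^{-1/2})$. Chi-squared tail bounds give $\max_j|S_{jj}-(\Sigma_0)_{jj}|=O_p\{(\log p/n)^{1/2}\}$. This proves (i).

The matrix $S$ has the same eigenvalues as $(I+E)^{1/2}\Sigma_0(I+E)^{1/2}$, which is $I+E$ minus a positive semi-definite matrix of rank one. Hence
$$1+\lambda_{i+1}(E)\le\lambda_i(S)\le1+\lambda_i(E).$$
By (i) and the min–max principle, $\lambda_i(R)=\lambda_i(S)\{1+o_p(\sigma)\}$ uniformly in $i$. Now (ii) follows from (F1) and (F2).

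For (iii), put $m_j^0=(\Sigma_0)_{jj}(\Theta_0)_{jj}-1$. This vanishes outside $G$. On $G$ it equals $(1-\bar t/k)(1+t/k)-1\le(t-\bar t)/k$, which is the stated bound.

Let $X_j\in\mathbb R^n$ contain the observations of variable $j$, and let $\Pi_j$ project onto the span of the other $p-1$ data vectors. Then
$$m_j=\|\Pi_jX_j\|^2/\|(I-\Pi_j)X_j\|^2 .$$
After division by its conditional standard deviation, $X_j$ equals $(m_j^0)^{1/2}g+\varepsilon$. Here $g$ and $\varepsilon$ are standard Gaussian vectors, $g$ is a linear combination of the other data vectors, and $\varepsilon$ is independent of them. So
$$m_j=\frac{m_j^0\|g\|^2+2(m_j^0)^{1/2}g^T\varepsilon+\|\Pi_j\varepsilon\|^2}{\|(I-\Pi_j)\varepsilon\|^2}.$$
By tail bounds and a union bound, the ratios $\|g\|^2/n$, $\|\Pi_j\varepsilon\|^2/p$ and $\|(I-\Pi_j)\varepsilon\|^2/n$ tend to one in probability, uniformly in $j$. Likewise $g^T\varepsilon=O_p\{(n\log p)^{1/2}\}$ uniformly. The cross term is thus $o_p(nm_j^0+p)$, which proves (iii). ∎

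**Lemma 5.** *Let $p\to\infty$, $p/n\to0$ and $1\le M=o(p)$. There is a deterministic $\sigma'=\{1+o(1)\}\sigma$ such that whp the following holds. For every $A$ with $|A|\le M$ and $N=A^c$, and all $y\in\mathbb R^A$ and $z\in\mathbb R^N$,*
$$z^TE_{NN}z+2y^TE_{AN}z\le2\sigma'\|z\|(\|y\|^2+\|z\|^2)^{1/2}.$$

*Proof.* Let $V$ be the maximum of $u^TZx-p^{1/2}\|x_N\|$ over unit vectors $u\in\mathbb R^n$ and $x\in\mathbb R^p$ and sets $A$ with $|A|\le M$. Compare this process with
$$g_1^Tu+g_2^Tx-p^{1/2}\|x_N\|,$$
where $g_1$ and $g_2$ are independent standard Gaussian vectors. For unit vectors, $\|ux^T-u'x'^T\|_F^2\le\|u-u'\|^2+\|x-x'\|^2$. So (F3) gives
$$\mathbb EV\le n^{1/2}+\mathbb E\big|\|g_2\|-p^{1/2}\big|+\mathbb E\max_{|A|\le M}\|(g_2)_A\|=n^{1/2}+o(p^{1/2}),$$
because the last two terms are $O(1)$ and $O[\{M\log(ep/M)\}^{1/2}]$.

As $V$ is a 1-Lipschitz function of $Z$, Gaussian concentration gives $V\le n^{1/2}+o(p^{1/2})$ whp. On this event, uniformly over $A$ and unit vectors $x$,
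$$x^TEx=\|Zx\|^2/n-1\le2\sigma\|x_N\|+o(\sigma).$$
By (3), $\|E_{AA}\|_{op}=o(\sigma)$ uniformly as well. Denote the left side of the claimed inequality by $F(y,z)$, and let $x=(y,z)$. For some deterministic positive $\epsilon\to0$, we then have whp both $\|E\|_{op}\le3\sigma$ and
$$F(y,z)\le2\sigma\|z\|\|x\|+\epsilon^2\sigma\|x\|^2\quad\text{for all }A,y,z.$$

The claim is trivial for $z=0$, so by homogeneity let $\|z\|=1$. If $\|y\|\le1/\epsilon$, then $\|x\|\le2/\epsilon$, and hence $F(y,z)\le2(1+\epsilon)\sigma\|x\|$.

If $\|y\|>1/\epsilon$, apply that bound to $y'=y/(\epsilon\|y\|)$. It gives
$$2y'^TE_{AN}z\le2(1+\epsilon)(1+1/\epsilon)\sigma+3\sigma .$$
Multiply by $\epsilon\|y\|$ and add $z^TE_{NN}z\le3\sigma\le3\epsilon\sigma\|y\|$. This yields
$$F(y,z)\le\{2(1+\epsilon)^2+6\epsilon\}\sigma\|x\|.$$
The lemma holds with $\sigma'=\{(1+\epsilon)^2+3\epsilon\}\sigma$. ∎
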